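# Coarse correlated equilibrium implementation: With transfers, Maskin monotonicity and one obedient agent suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee, Chen and Sun (2025) implement every Maskin-monotonic social choice function (SCF) in correlated equilibrium. Many standard learning rules, however, guarantee only coarse correlated equilibrium (CCE). We strengthen their theorem in the same environment: complete information, finitely many states, two or more agents, lotteries and quasilinear transfers. For every Maskin-monotonic SCF and every $\varepsilon>0$, we construct a finite mechanism in which every CCE has expected error at most $\varepsilon$. The error is exactly zero as soon as one designated agent satisfies the correlated equilibrium constraints. One cannot take $\varepsilon=0$: for every number $I\ge2$ of agents, we exhibit a Maskin-monotonic SCF that no finite mechanism implements exactly in CCE. If countable message spaces and an integer game are allowed, Maskin monotonicity does characterize exact CCE implementation.

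## 1 Introduction

Monotonicity is the central condition of full implementation. Maskin (1999) showed that Nash implementation requires it. With lotteries and transfers, it also suffices for implementation by a finite mechanism, both in mixed Nash equilibrium (Chen, Kunimoto, Sun and Xiong, 2022) and in correlated equilibrium (Banerjee, Chen and Sun, 2025; henceforth BCS).

The last result is motivated by learning. Play approaches the correlated equilibria when every agent controls *internal* regret, the gain from replacing one message by another whenever it was sent. Multiplicative weights and unconditional regret matching, the rule that BCS simulate, are only guaranteed to control *external* regret, the gain from sending one fixed message throughout. Their play approaches the larger set of coarse correlated equilibria, on which the theorem of BCS places no restriction.

This paper determines how much of that gap can be closed under Maskin monotonicity alone. We keep the environment of BCS, including the case of two agents. Call an agent *obedient* if he satisfies the correlated equilibrium constraints. BCS need all $I$ agents to be obedient. Theorem 1 gives a finite mechanism that needs only one, chosen in advance by the designer. If nobody is obedient, the same mechanism is still correct up to any prescribed error. Theorem 2 shows, for every $I\geq 2$, that finite mechanisms cannot in general remove this error. Theorem 3 removes it with an infinite mechanism.

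The new device is an *audit*, an optional message that is almost a best response for the designated agent whatever the others do. A single fixed deviation therefore disciplines him. An audit carries a small fee, so he never calls one in an equilibrium in which he is obedient. Section 3 derives guarantees for learning. In particular, if the designer shrinks one parameter over time, the average error vanishes whenever cumulative external regrets are $o(T^{2/3})$.

## 2 Mechanism and Proof of Implementation

### 2.1 Environment

There are agents $i\in\{1,\dots,I\}$ with $I\ge2$, finite type sets $\Theta_i$, and a set of states $\Theta\subseteq\prod_i\Theta_i$. The state is common knowledge among the agents and unknown to the designer.

The set of allocations is $X=\Delta(A)\times\mathbb R^I$, where $\Delta(A)$ consists of the countably supported lotteries on a set $A$ of alternatives. Allocations are mixed coordinate by coordinate. Type $s\in\Theta_i$ values $x=(\ell,t)$ at
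$$u_i(x,s)=v_i(\ell,s)+t_i,$$
where $v_i(\cdot,s)$ is a bounded expected utility function. Distinct types order $\Delta(A)$ differently, and no type is indifferent among all alternatives. An SCF is a map $f:\Theta\to X$.

### 2.2 Implementation

A mechanism consists of message sets $M_i$, an outcome function $g:M\to X$ on $M=\prod_iM_i$, and transfer rules $\tau_i:M\to\mathbb R$. Mechanisms are finite except in Theorem 3. In state $\theta$, define agent $i$'s payoff and his gain from deviating to $m_i'$ by
$$U_i^\theta(m)=u_i(g(m),\theta_i)+\tau_i(m),\qquad R_i^\theta(m_i';m)=U_i^\theta(m_i',m_{-i})-U_i^\theta(m).$$

A distribution $\sigma\in\Delta(M)$ is a **$\delta$-CCE** if $\mathbb E_\sigma R_i^\theta(m_i';m)\le\delta$ for all $i$ and $m_i'$. A **CCE** is a $0$-CCE. Agent $i$ is **obedient** at $\sigma$ if
$$\sum_{m_{-i}}\sigma(m_i,m_{-i})\,R_i^\theta\big(m_i';(m_i,m_{-i})\big)\le0\quad\text{for all }m_i,m_i'.$$
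The correlated equilibria are the CCEs at which every agent is obedient.

Let $\|(\ell,t)-(\ell',t')\|=\sum_a|\ell(a)-\ell'(a)|+\sum_i|t_i-t_i'|$. The **error** of a message profile is
$$D_\theta(m)=\|g(m)-f(\theta)\|+\sum_i|\tau_i(m)|.$$
We call $\sigma$ **exact** if $D_\theta=0$ on its support, that is, if it always yields $f(\theta)$ with no additional transfers.

**Definition 1.** A mechanism *implements $f$ in CCE* if, in every state, a CCE exists and every CCE is exact.

### 2.3 Maskin Monotonicity

Type $s\in\Theta_i$ **objects to** a state $\alpha\in\Theta$ if some $x\in X$ satisfies
$$u_i(x,\alpha_i)\le u_i(f(\alpha),\alpha_i)\quad\text{and}\quad u_i(x,s)>u_i(f(\alpha),s).$$
In particular, $\alpha_i$ does not object to $\alpha$.

**Definition 2.** An SCF $f$ is *Maskin-monotonic* if, for all $\alpha,\theta\in\Theta$ with $f(\alpha)\ne f(\theta)$, some $\theta_i$ objects to $\alpha$.

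For $r,s\in\Theta_i$, put $d_i(x;r,s)=u_i(x,s)-u_i(x,r)$. This does not depend on the transfers in $x$.

**Lemma 1.** *Type $s\in\Theta_i$ objects to $\alpha$ if and only if $d_i(x;\alpha_i,s)>d_i(f(\alpha);\alpha_i,s)$ for some $x\in X$.*

*Proof.* For "only if", subtract the two defining inequalities. For "if", adjust agent $i$'s transfer in $x$ until $\alpha_i$ is indifferent between $x$ and $f(\alpha)$. ∎

### 2.4 The Mechanism

The designer may label any agent as agent 1.

**Theorem 1.** *Let $I\ge2$. An SCF $f$ is Maskin-monotonic if and only if, for every $\varepsilon>0$, there is a finite mechanism such that in every state $\theta$:*

- *(a) a pure Nash equilibrium exists;*
- *(b) every CCE at which agent 1 is obedient is exact;*
- *(c) every CCE $\sigma$ satisfies $\mathbb E_\sigma D_\theta\le\varepsilon$.*

*More precisely, for Maskin-monotonic $f$ there are a constant $C$ and finite mechanisms $\mathcal M_\eta$, $0<\eta\le1$, with common message sets and uniformly bounded payoffs, which satisfy (a), (b) and*
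$$\mathbb E_\sigma D_\theta\le C\left(\eta+\delta/\eta^2\right)\quad\text{for every }\delta\geq0\text{ and every }\delta\text{-CCE }\sigma.\tag{1}$$

Part (b) already contains the main theorem of BCS.

We first prove necessity. Suppose no $\theta_i$ objects to $\alpha$. At any $m$ with $g(m)=f(\alpha)$, Lemma 1 gives
$$R_i^\theta(m_i';m)-R_i^\alpha(m_i';m)=d_i\big(g(m_i',m_{-i});\alpha_i,\theta_i\big)-d_i\big(f(\alpha);\alpha_i,\theta_i\big)\le0.\tag{2}$$
A pure equilibrium at $\alpha$ yields $f(\alpha)$ by (b), so it is also an equilibrium at $\theta$. Applying (b) again gives $f(\theta)=f(\alpha)$.

For sufficiency, fix a Maskin-monotonic $f$.

#### 2.4.1 Dictator Lotteries and Challenges

The next lemma is due to Abreu and Matsushima (1992). The one after it is a strict form of the best challenge scheme of Chen et al. (2022) and BCS. Both are proved in the Appendix.

**Lemma 2.** *There are maps $y_i:\Theta_i\to X$ such that $u_i(y_i(s),s)>u_i(y_i(s'),s)$ whenever $s\ne s'$.*

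**Lemma 3.** *There are allocations $x_i(\alpha,s)$, for each agent $i$, $\alpha\in\Theta$ and $s\in\Theta_i$, with the following properties.*

1. *If $s$ does not object to $\alpha$, then $x_i(\alpha,s)=f(\alpha)$. If it does, then $d_i(x_i(\alpha,s);\alpha_i,s)>d_i(f(\alpha);\alpha_i,s)$.*
2. *For all $s,s'$, we have $u_i(x_i(\alpha,s),s)\ge u_i(x_i(\alpha,s'),s)$. The inequality is strict if exactly one of $s,s'$ objects to $\alpha$.*

Let $Y$ be the finite set of all allocations $f(\alpha)$, $y_i(s)$ and $x_i(\alpha,s)$. Put
$$d_i^*(r,s)=\max_{x\in Y}d_i(x;r,s),$$
and fix a maximizer $b_i(r,s)\in Y$. Then $d_i(\cdot\,;r,s)\le d_i^*(r,s)$ on the convex hull of $Y$.

**Lemma 4.** *If $s\in\Theta_i$ objects to $\alpha$ and $r\in\Theta_i$ does not, then $d_i^*(r,s)>d_i(f(\alpha);r,s)$.*

*Proof.* We have $d_i(\cdot\,;r,s)=d_i(\cdot\,;\alpha_i,s)-d_i(\cdot\,;\alpha_i,r)$. Moving from $f(\alpha)$ to $x_i(\alpha,s)$ strictly raises $d_i(\cdot\,;\alpha_i,s)$, by Lemma 3. It does not raise $d_i(\cdot\,;\alpha_i,r)$, by Lemma 1. ∎

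Choose $K\ge1$ with $|u_i(x,s)|\le K$ for all $i$, $s\in\Theta_i$ and $x\in Y$. Choose $c\in(0,1]$ such that the finitely many strict inequalities in Lemmas 2–4 all hold with a margin of at least $Ic$. For $\eta\in(0,1]$, set
$$\pi=\frac{c^2\eta^2}{32K},\qquad\kappa=\eta\pi .$$
Thus $0<\kappa\le\pi\le c\eta/32$.

#### 2.4.2 Message Space and Outcome Function

Agent 1 either **proposes** a state $\alpha\in\Theta$ or calls an **audit** $(s_1,\hat x)\in\Theta_1\times f(\Theta)$. Each agent $j\ge2$ reports a type $s_j\in\Theta_j$. Agent 2 also reports a type $r\in\Theta_1$ for agent 1 and a bit $e\in\{0,1\}$, so that $m_2=(s_2,r,e)$.

Write $z=(r,s_2,\dots,s_I)$, which need not belong to $\Theta$. Let $P(z)$ be the set of states to which no coordinate of $z$ objects, and define
$$h(z)=\max_{\alpha\in P(z)}u_1(f(\alpha),r),\qquad\varphi(\hat x,z)=\mathbf 1\{\hat x\notin f(P(z))\},$$
with $h(z)=0$ if $P(z)$ is empty. Maskin monotonicity gives, for every $\theta\in\Theta$,
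$$\theta\in P(\theta),\qquad f(P(\theta))=\{f(\theta)\},\qquad h(\theta)=u_1(f(\theta),\theta_1).\tag{3}$$

After a proposal $\alpha$, the outcome is
$$g(m)=\frac1{I-1}\sum_{j\ge2}x_j(\alpha,s_j).$$

An audit is **light** if $s_1\ne r$ and $e=0$, and **full** otherwise. Its weight is $w=\kappa$ if it is light and $w=\eta$ if it is full. Put
$$b=\begin{cases}\hat x&\text{if }s_1=r,\\ b_1(r,s_1)&\text{if }s_1\ne r,\end{cases}\qquad\bar y(s)=\frac1I\Big(y_1(s)+\sum_{j\ge2}y_j(s_j)\Big).$$
The outcome of the audit is
$$g(m)=(1-w)\,b+w\,\bar y(s_1).$$
All outcomes lie in the convex hull of $Y$.

#### 2.4.3 Transfer Rule

For $j\ge3$, let $\tau_j=0$. A proposal $\alpha$ is **fined** if $\alpha\notin P(z)$ or $e=1$. After a proposal,
$$\tau_1=-6K\cdot\mathbf 1\{\alpha\text{ is fined}\},\qquad\tau_2=-\mathbf 1\{r\text{ objects to }\alpha\}-\kappa e.$$
After an audit,
$$\begin{aligned}\tau_1&=h(z)-u_1\big((1-w)b+w\bar y(r),\,r\big)-\pi\varphi(\hat x,z)-\kappa,\\ \tau_2&=-6K(2-e)\,\mathbf 1\{s_1\ne r\}-\kappa e.\end{aligned}$$
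This defines $\mathcal M_\eta$.

In an audit, agent 1 receives the most that type $r$ could obtain from a proposal in $P(z)$, and he buys $b$ at its value to type $r$. Agent 2 is penalized for disagreeing with him about his type. She can halve that penalty by paying $\kappa$ to make the audit full.

### 2.5 Proof of Implementation

The proof has three steps.

1. We show that a truthful audit is almost dominant for agent 1, and we bound the other agents' gains from telling the truth (Claims 1–3).
2. We prove (a) and (b). If agent 1 is obedient, the truth is a best response for the others at every profile that occurs, so their coarse constraints suffice (Claims 4 and 5).
3. We prove (1) by adding up one coarse constraint per agent, with most of the weight on agent 1 (Claim 6).

Fix the true state $\theta$ and omit it from $U_i$ and $R_i$. Let $\bar m_1=(\theta_1,f(\theta))$ be the truthful audit. A message of agent 1 is **sound** if it is a proposal to which $\theta_1$ does not object, or an audit with $s_1=\theta_1$.

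Given $m_{-1}$, write $d^*=d_1^*(r,\theta_1)$ and $\psi(s)=u_1(\bar y(s),\theta_1)-u_1(\bar y(r),r)$. An audit pays agent 1
$$U_1=h(z)+W-\pi\varphi(\hat x,z)-\kappa,\qquad W=(1-w)\,d_1(b;r,\theta_1)+w\,\psi(s_1).\tag{4}$$
If $s_1=\theta_1$, then $d_1(b;r,\theta_1)=d^*$. This follows from the choice of $b$ when $r\ne\theta_1$, and both sides vanish when $r=\theta_1$. All sound audits therefore have the same weight $w^*$ and the same value of $W$, namely
$$W^*=(1-w^*)d^*+w^*\psi(\theta_1).$$

**Claim 1.** *Fix $m_{-1}$.*

1. *We have $W^*\ge-2K$. If $r=\theta_1$, then $W^*=0$. If $e=0$, then $W^*\ge d^*-4K\kappa$.*
2. *An audit with $s_1\ne\theta_1$ and weight $w$ has $W\le W^*-wc$.*

*Proof.* Both $d^*$ and $\psi(\theta_1)$ lie in $[-2K,2K]$, and both vanish if $r=\theta_1$. If $r\ne\theta_1$ and $e=0$, then $w^*=\kappa$. This proves part 1.

For part 2, Lemma 2 gives $\psi(s_1)\le\psi(\theta_1)-c$. Also $d_1(b;r,\theta_1)\le d^*$. Hence
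$$W^*-W\ge wc+(w-w^*)\big(d^*-\psi(\theta_1)\big).$$
The last term vanishes if $r=\theta_1$. Suppose $r\ne\theta_1$. Then $w\ge w^*$, since $w^*=\kappa$ when $e=0$ and $w=w^*=\eta$ when $e=1$. Moreover, Lemma 2 applied to type $r$ gives
$$\psi(\theta_1)\le u_1(\bar y(\theta_1),\theta_1)-u_1(\bar y(\theta_1),r)\le d^*.$$
So the last term is nonnegative. ∎

**Claim 2.** *Suppose agent 1 proposes $\alpha$ at $m$. If the proposal is fined, then $R_1(\bar m_1;m)\ge K$. Otherwise,*
$$R_1(\bar m_1;m)\ge c\,\mathbf 1\{\theta_1\text{ objects to }\alpha\}-\pi\varphi(f(\theta),z)-5K\kappa.$$
*Moreover, every unsound message is strictly dominated.*

*Proof.* A fined proposal pays at most $-5K$. By (4), the truthful audit pays at least $-3K-\pi-\kappa\ge-4K$.

An unfined proposal belongs to $P(z)$, so it yields $f(\alpha)$. It pays
$$u_1(f(\alpha),\theta_1)\le h(z)+d_1(f(\alpha);r,\theta_1).$$
Since $e=0$, the truthful audit pays at least $h(z)+d^*-\pi\varphi(f(\theta),z)-5K\kappa$. The difference $d^*-d_1(f(\alpha);r,\theta_1)$ is nonnegative. As $r$ does not object to $\alpha$, Lemma 4 shows that it is at least $c$ if $\theta_1$ objects.

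Finally, $\pi+5K\kappa\le6K\pi<c$, so $\bar m_1$ strictly dominates every unsound proposal. By (4) and Claim 1, $(\theta_1,\hat x)$ strictly dominates every unsound audit $(s_1,\hat x)$. ∎

For $j\ge2$, define
$$\chi_j(m)=\begin{cases}c\,\mathbf 1\{\text{exactly one of }s_j,\theta_j\text{ objects to }\alpha\}&\text{after a proposal }\alpha,\\ wc\,\mathbf 1\{s_j\ne\theta_j\}&\text{after an audit.}\end{cases}$$

**Claim 3.** *For $j\ge3$, we have $R_j(\theta_j;m)\ge\chi_j(m)$ at every $m$. For agent 2 and $e'\in\{0,1\}$, the quantity*
$$R_2\big((\theta_2,\theta_1,e');m\big)-\kappa(e-e')$$
*has the following lower bounds.*

| Case | Profile $m$ | Lower bound |
|---|---|---|
| (i) | sound proposal $\alpha$ | $\chi_2(m)+\mathbf 1\{r\text{ objects to }\alpha\}$ |
| (ii) | audit with $s_1=\theta_1=r$ | $\chi_2(m)$ |
| (iii) | audit with $s_1=\theta_1\ne r$ | $4K$ |
| (iv) | light audit, provided $e'=1$ | $4K$ |
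| (v) | any profile, provided $e'=1$ | $-8K$ |

*Proof.* For $j\ge3$, the report $s_j$ affects $j$'s payoff only through $x_j(\alpha,s_j)$, which has weight $1/(I-1)$, or through $y_j(s_j)$, which has weight $w/I$. The bound follows from Lemmas 2 and 3.

For agent 2, the term $\kappa(e-e')$ accounts for the cost of the bit. In (i), her deviation changes the allocation only through $x_2(\alpha,\cdot)$, and it removes any penalty because $\theta_1$ does not object to $\alpha$. In (ii), both before and after the deviation we have $b=\hat x$, $w=\eta$ and no penalty, so only $y_2$ changes.

In the remaining cases the change of allocation costs her at most $2K$. In (iii), her penalty falls from at least $6K$ to zero. In (iv), it falls from $12K$ to at most $6K$. In (v), it is at most $6K$ after the deviation. ∎

Let $m^*$ be the profile in which agent 1 proposes $\theta$, $m_2^*=(\theta_2,\theta_1,0)$, and $m_j^*=\theta_j$ for $j\ge3$.

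**Claim 4.** *The profile $m^*$ is a Nash equilibrium. Against $m^*_{-1}$, every audit is strictly worse than $m_1^*$.*

*Proof.* Since $m_1^*$ is sound, Claim 3 with $e'=0$ shows that each $m_j^*$, $j\ge2$, is a best response. Agent 1 faces $z=\theta$ and $e=0$. By (3), every unfined proposal, including $\theta$, pays $u_1(f(\theta),\theta_1)\ge-K$. A fined proposal pays at most $-5K$. By (3), (4) and Claim 1, an audit pays at most $u_1(f(\theta),\theta_1)-\kappa$. ∎

**Claim 5.** *Every CCE $\sigma$ at which agent 1 is obedient is exact.*

*Proof.* An obedient agent never sends a strictly dominated message. By Claim 2, agent 1 is therefore sound throughout the support of $\sigma$.

By Claim 3, $R_j(m_j^*;m)\ge0$ on the support for every $j\ge2$. Its expectation is nonpositive, so it vanishes there. Claim 3 then gives the following at every profile in the support:

- $e=0$;
- after an audit, $z=\theta$;
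- after a proposal $\alpha$, the report $r$ does not object to $\alpha$, and for each $j\ge2$, $s_j$ objects if and only if $\theta_j$ does.

An audit in the support would thus always meet $m^*_{-1}$. By Claim 4, this contradicts obedience.

Now let $\alpha$ be a proposal in the support, and suppose $\alpha\notin P(\theta)$. Since $\alpha$ is sound, some $\theta_j$ with $j\ge2$ objects to it. Then $\alpha$ is fined whenever it is sent, and by Claim 2 this also contradicts obedience. Hence $\alpha\in P(\theta)$, and the list above gives $\alpha\in P(z)$ and $e=0$. The outcome is $f(\alpha)=f(\theta)$ and all transfers $\tau_i$ vanish. ∎

To treat arbitrary CCEs, define three disjoint sets of profiles, none of which depends on $\eta$.

- $E_1$ consists of the profiles with a fined proposal, an unsound proposal, or an unsound full audit.
- $E_2$ consists of the profiles outside $E_1$ with a proposal $\alpha\notin P(\theta)$, or with an audit in which $s_1\ne r$ or $z\ne\theta$.
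- $E_3$ consists of the audits with $s_1=\theta_1$, $z=\theta$ and $\hat x\ne f(\theta)$.

Let $E=E_1\cup E_2\cup E_3$. Outside $E$, either agent 1 makes an unfined proposal in $P(\theta)$, or he sends $\bar m_1$ and $z=\theta$.

Put $\bar m_2=(\theta_2,\theta_1,1)$, $\bar m_j=\theta_j$ for $j\ge3$, and $\lambda=c\eta/(16K)\le1$.

**Claim 6.** *At every profile $m$,*
$$R_1(\bar m_1;m)+\lambda\sum_{j\ge2}R_j(\bar m_j;m)\ge\pi\,\mathbf 1_E(m)-6K\kappa.\tag{5}$$

*Proof.* We first show that
$$R_1(\bar m_1;m)\ge(c\eta-\pi)\mathbf 1_{E_1}-\pi\mathbf 1_{E_2}+\pi\mathbf 1_{E_3}-5K\kappa.\tag{6}$$
For proposals this follows from Claim 2. Note that outside $E$ we have $\alpha\in P(z)$ and $f(\alpha)=f(\theta)$, so $\varphi(f(\theta),z)=0$.

For audits, (4) gives
$$R_1(\bar m_1;m)=(W^*-W)+\pi\big(\varphi(\hat x,z)-\varphi(f(\theta),z)\big).$$
By Claim 1, the first term is nonnegative, and it is at least $c\eta$ on $E_1$. The second is at least $-\pi$. Outside $E_1\cup E_2$ we have $z=\theta$, so the second term equals $\pi\mathbf 1_{E_3}$ by (3). This proves (6).

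Next we show that
$$\sum_{j\ge2}R_j(\bar m_j;m)\ge c\eta\,\mathbf 1_{E_2}-8K\,\mathbf 1_{E_1}-\kappa.\tag{7}$$
Apply Claim 3 with $e'=1$, noting that $\kappa(e-1)\ge-\kappa$ and that the terms with $j\ge3$ are nonnegative. On $E_1$, use case (v). Outside $E_1$ there are three possibilities.

- *A proposal $\alpha$.* It is sound and unfined, so (i) applies and no $s_j$ objects. On $E_2$, some $\theta_j$ with $j\ge2$ objects, so $\chi_j=c$.
- *An audit with $s_1\ne r$.* It is sound or light, so (iii) or (iv) applies.
- *An audit with $s_1=r$.* It is full and hence sound, so (ii) applies. On $E_2$, we have $s_j\ne\theta_j$ for some $j\ge2$, so $\chi_j=c\eta$.

This proves (7).

Add $\lambda$ times (7) to (6). The coefficient of $\mathbf 1_{E_1}$ is $c\eta/2-\pi\ge\pi$. That of $\mathbf 1_{E_2}$ is $\lambda c\eta-\pi=\pi$. The constant term is at least $-6K\kappa$. ∎

*Proof of Theorem 1.* Claims 4 and 5 give (a) and (b).

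Let $B=\operatorname{diam}Y+19K$. Since $|\tau_1|\le6K$ and $|\tau_2|\le13K$, payoffs are bounded uniformly in $\eta$, and $D_\theta\le B$. Outside $E$, a proposal has no error. An audit outside $E$ has $\|g-f(\theta)\|\le\eta\operatorname{diam}Y$, $|\tau_1|\le2K\eta+\kappa$ and $|\tau_2|\le\kappa$. Therefore
$$D_\theta\le B(\eta+\mathbf 1_E).\tag{8}$$
Taking expectations in (5) under a $\delta$-CCE gives
$$\sigma(E)\le\frac{I\delta+6K\kappa}{\pi}=\frac{32KI}{c^2}\cdot\frac{\delta}{\eta^2}+6K\eta.$$
Together with (8), this proves (1). Part (c) follows by taking $\delta=0$ and $\eta$ small. ∎

**Remark 1.** The mechanism uses no integer or modulo game. Agents $3,\dots,I$ report only their own types, and truth-telling is weakly dominant for them. As in BCS, the off-path fines are comparable to the range of utilities. They do not grow as $\varepsilon\to0$.

### 2.6 Exact Implementation without an Obedient Agent

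Setting $\varepsilon=0$ in (c), or dropping the obedient agent from (b), would give implementation in CCE by a finite mechanism. This is impossible in general, however many agents there are.

**Theorem 2.** *For every $I\ge2$ there are an environment as in Section 2.1, with $I$ agents and finitely many alternatives, and a Maskin-monotonic SCF that no finite mechanism implements in CCE. This remains true if only the lottery must be correct and arbitrary transfers are allowed in equilibrium.*

The obstruction disappears if infinite mechanisms are admitted.

**Theorem 3.** *Let $I\ge2$. An SCF is implementable in CCE by a mechanism with countable message sets and bounded payoffs if and only if it is Maskin-monotonic.*

Theorem 3 is proved in the Appendix. It uses an integer game, so it is open to the critique of Jackson (1992), and we derive no learning guarantee from it.

### 2.7 Proof of Theorem 2

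#### 2.7.1 The Social Choice Function

Let $N=I^2+1$ and $A=\{0,1,\dots,N\}$. Every type values the status quo $0$ at zero, so we identify a type with its vector of values on $\{1,\dots,N\}$. Each agent has the following types.

| Type | Index | Values on $\{1,\dots,N\}$ |
|---|---|---|
| $\beta^k$ | $k\in\{1,\dots,N\}$ | $2I+2$ at $k$, and $-1$ elsewhere |
| $\gamma^S$ | subsets $S$ of size $I$ | $2I+3$ on $S$, and $0$ elsewhere |
| $\omega^Q$ | subsets $Q$ of size $I+1$ | $1$ on $Q$, and $-2$ elsewhere |
| $o$ | a single type | $-(2I+5)$ everywhere |

Distinct types rank different sets of alternatives strictly above $0$, and no type is completely indifferent. Every type profile is a state.

Let $f(\theta)$ be the uniform lottery on $A$ if some agent has a type $\omega^Q$, and the status quo otherwise, with no transfers. Thus the status quo is kept unless somebody ranks more than $I$ alternatives above it.

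This SCF is Maskin-monotonic. Suppose $f(\alpha)\ne f(\theta)$.

- If $f(\alpha)$ is the status quo, take an agent with $\theta_i=\omega^Q$. Type $\alpha_i$ gives positive value to at most $I$ alternatives, so some $a\in Q$ has $\alpha_i(a)\le0<\theta_i(a)$. Hence $\theta_i$ objects.
- If $f(\alpha)$ is the uniform lottery, take an agent with $\theta_i\ne\alpha_i$. The function $d_i(\cdot\,;\alpha_i,\theta_i)$ is not constant on $A$, so the uniform lottery does not maximize it. By Lemma 1, $\theta_i$ objects.

#### 2.7.2 Proof of Impossibility

We use a standard form of linear programming duality.

**Lemma 5.** *Let $M$ be finite, $E'\subseteq M$, and $\phi_1,\dots,\phi_L:M\to\mathbb R$. Suppose that every $\sigma\in\Delta(M)$ with $\mathbb E_\sigma\phi_l\le0$ for all $l$ has $\sigma(E')=0$. Then there are $\mu_l\ge0$ with $\sum_l\mu_l\phi_l\ge\mathbf 1_{E'}$ on $M$.*

*Proof.* Maximize $\sigma(E')$ over nonnegative vectors $\sigma$ satisfying $\sum_m\sigma(m)\phi_l(m)\le0$ for all $l$. The value is zero, so the dual program is feasible. This is the assertion. ∎

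Fix a finite mechanism. Write $U_i^\theta(m)=\theta_i\cdot\ell(m)+t_i(m)$, where $\ell(m)\in\mathbb R_+^N$ lists the probabilities of alternatives $1,\dots,N$ and $t_i(m)$ is agent $i$'s total transfer. The status quo corresponds to $\ell(m)=0$. Let $G_\theta$ be the set of profiles whose lottery is that of $f(\theta)$.

Suppose, for a contradiction, that in every state $\theta$ every CCE is supported on $G_\theta$. Apply Lemma 5 to the functions $R_i^\theta(m_i';\cdot)$ and normalize each agent's multipliers. We obtain weights $\lambda_i^\theta\ge0$ and mixed messages $\nu_i^\theta$ such that
$$\sum_i\lambda_i^\theta\big[U_i^\theta(\nu_i^\theta,m_{-i})-U_i^\theta(m)\big]\ge\mathbf 1\{m\notin G_\theta\}\quad\text{for all }m.\tag{9}$$
Averaging (9) under $\prod_i\nu_i^\theta$ makes the left side zero. Hence this product distribution is supported on $G_\theta$.

**Claim 7.** *If $f(\theta)$ is the status quo, then $\lambda_i^\theta>0$ for every $i$.*

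*Proof.* Obtain $\theta'$ from $\theta$ by replacing $\theta_i$ with some $\omega^Q$, and take a mixed Nash equilibrium at $\theta'$. It is supported on $G_{\theta'}$, which is disjoint from $G_\theta$. Average (9) under this equilibrium. The right side is $1$. Each term with $j\ne i$ is nonpositive, because $\theta_j=\theta_j'$. So the term for agent $i$ is positive. ∎

The next claim combines the inequalities (9) across states so that all transfers cancel. Take weights $q_\theta\ge0$ such that $\Lambda_i=\sum_\theta q_\theta\lambda_i^\theta>0$ for every $i$. Independently for each agent $i$, draw a state $\vartheta^i$ with
$$\Pr(\vartheta^i=\theta)=q_\theta\lambda_i^\theta/\Lambda_i,$$
and then draw $m_i$ from $\nu_i^{\vartheta^i}$. Let $V_i\in\mathbb R^N$ be agent $i$'s type in the state $\vartheta^i$, and put
$$Z=\sum_i\Lambda_i\,(V_i-\mathbb EV_i).$$

**Claim 8.** *We have $\sum_\theta q_\theta\Pr(m\notin G_\theta)\le\mathbb E[Z\cdot\ell(m)]$.*

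*Proof.* Average (9) under the law of $m$, multiply by $q_\theta$, and sum over $\theta$. Since $(\vartheta^i,m_i)$ is independent of $m_{-i}$, agent $i$'s deviation payoffs add up to
$$\Lambda_i\,\mathbb E\big[V_i\cdot\ell(m)+t_i(m)\big].$$
His payoffs without deviation add up to
$$\Lambda_i\,\mathbb E\big[(\mathbb EV_i)\cdot\ell(m)+t_i(m)\big].$$
Subtract and sum over $i$. ∎

Let $\mathcal B$ be the grid of the $N^I$ states in which every agent has a type $\beta^k$.

**Claim 9.** *If $\theta^1,\dots,\theta^I\in\mathcal B$ and $m_i'\in\operatorname{supp}\nu_i^{\theta^i}$ for every $i$, then $\ell(m')=0$.*

*Proof.* Agent $i$ has at most $I$ different types $\beta^k$ across these $I$ states. Choose a set $S_i$ of size $I$ containing their indices, and let $\hat\theta=(\gamma^{S_1},\dots,\gamma^{S_I})$. For $k\in S_i$, every coordinate of $\beta^k-\gamma^{S_i}$ is at most $-1$.

Give weight $1$ to $\hat\theta$, weight $\zeta>0$ to each state in $\{\theta^1,\dots,\theta^I\}$, and weight $0$ to all others. As $\zeta\to0$, Claim 7 gives $\Lambda_i\to\lambda_i^{\hat\theta}>0$ and $\mathbb EV_i\to\gamma^{S_i}$. For each realization of $(\vartheta^i)_i$ in which some $\vartheta^i\ne\hat\theta$,
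$$Z\to\sum_{i:\,\vartheta^i\ne\hat\theta}\lambda_i^{\hat\theta}\,(V_i-\gamma^{S_i}),$$
which is strictly negative in every coordinate. There are finitely many realizations, so for small $\zeta$ we have $Z\cdot\ell(m)\le0$ on all of them. In the remaining realization, $m$ is drawn from $\prod_i\nu_i^{\hat\theta}$, so $\ell(m)=0$.

Claim 8 now shows that $m\in G_{\hat\theta}$ almost surely. By Claim 7, $m'$ has positive probability. Hence $\ell(m')=0$. ∎

*Proof of Theorem 2.* Assign each $\theta\in\mathcal B$ to an agent $i$ who minimizes $\lambda_i^\theta$. Some agent $i_0$ receives at least $N^I/I$ states. The grid is the union of $N^{I-1}$ lines along which only $i_0$'s type varies. One of these lines therefore contains at least $N/I>I$ states assigned to $i_0$.

Choose $I+1$ of them and label them $\theta^k$, $k\in Q$, so that $i_0$ has type $\beta^k$ in $\theta^k$. Let $\tilde\theta$ be the state in which $i_0$ has type $\omega^Q$ and everyone else has type $o$. Use the weights
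$$q_{\theta^k}=1/\lambda_{i_0}^{\theta^k}\quad(k\in Q),\qquad q_{\tilde\theta}=\zeta,$$
and zero elsewhere. As $\zeta\to0$, the following hold.

- $\Lambda_{i_0}\to I+1$. By the choice of $i_0$, every other $\Lambda_j$ has a limit of at least $I+1$.
- For $j\ne i_0$, $\mathbb EV_j$ tends to $j$'s type on the chosen line.
- $\mathbb EV_{i_0}$ tends to the average of the $\beta^k$, $k\in Q$. This average equals $(I+2)/(I+1)$ on $Q$ and $-1$ elsewhere, so it strictly exceeds $\omega^Q$ in every coordinate.

There are three kinds of realizations.

1. Nobody draws $\tilde\theta$. Then $\ell(m)=0$ by Claim 9.
2. Only $i_0$ draws $\tilde\theta$. The other agents' terms in $Z$ tend to zero, and the limit of $i_0$'s term is strictly negative in every coordinate.
3. Some $j\ne i_0$ draws $\tilde\theta$. In the limit and in every coordinate, $j$'s term is at most $-(I+1)(2I+4)$, the term of $i_0$ is at most $(I+1)(2I+3)$, and all other terms are nonpositive. So the limit of $Z$ is again strictly negative.

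For small $\zeta>0$, we conclude that $\mathbb E[Z\cdot\ell(m)]\le0$. By Claim 8, $m$ lies almost surely in both $G_{\tilde\theta}$ and $G_{\theta^k}$. These sets are disjoint, a contradiction. ∎

### 2.8 Related Literature

Correlated equilibrium is due to Aumann (1974), and its coarse version to Hannan (1957) and Moulin and Vial (1978). Hart and Mas-Colell (2000) study both forms of regret matching. The conditional form leads to the correlated equilibria, while the unconditional form eliminates external regret.

The closest work is BCS, which builds on the finite mechanism of Chen et al. (2022). We take challenge schemes from those papers and dictator lotteries from Abreu and Matsushima (1992). Having a second agent report the announcer's type is also a feature of BCS. The audit replaces their self-challenge, and it is what allows us to use constant deviations. The integer game in Theorem 3 goes back to Maskin (1999).

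Finite mechanisms are also known for virtual implementation in iteratively undominated strategies (Abreu and Matsushima, 1992) and, under a stronger monotonicity condition, for rationalizable implementation (Chen et al., 2021). These results do not control CCEs, which can put weight on strictly dominated strategies (see Viossat and Zapechelnyuk, 2013).

Dual inequalities such as (9) originate with Hart and Schmeidler (1989) and Nau and McCardle (1990). Ahunbay and Bichler (2024) and Sandomirskiy and Wincelberg (2026) use them to study uniqueness of CCE in a given game. Theorem 2 concerns their compatibility across all the games induced by one mechanism. The cancellation of transfers in Claim 8 is in the spirit of Rochet's (1987) cyclical monotonicity. We do not characterize the SCFs that finite mechanisms implement exactly in CCE.

## 3 Regret Minimization

Fix a Maskin-monotonic $f$ and a state $\theta$. In period $n=1,2,\dots$, the agents play $\mathcal M_{\eta_n}$ and send $m^n$. Gains and errors in each period are those of that period's mechanism.

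Let $\rho_T\ge0$ bound every agent's cumulative external regret up to date $T$:
$$\sum_{n\le T'}R_i(m_i';m^n)\le\rho_T\quad\text{for all }i,\ m_i'\text{ and }T'\le T.$$
Agent 1's cumulative internal regret at date $T$ is
$$\max_{m_1,m_1'}\ \sum_{n\le T:\ m_1^n=m_1}R_1(m_1';m^n).$$

**Corollary 1.** *The following hold along every path of play.*

1. *If $\eta_n=\eta$ is constant, the average error over the first $T$ periods is at most $C\big(\eta+\rho_T/(\eta^2T)\big)$.*
2. *If $\eta_n=\eta$ is constant and $\rho_T$ also bounds agent 1's cumulative internal regret at date $T$, then at most $C_\eta\rho_T$ of the first $T$ periods have nonzero error.*
3. *If $\eta_n=n^{-1/6}$, the average error over the first $T$ periods is at most $C'\big(T^{-1/6}+\rho_TT^{-2/3}\big)$.*

*The constants do not depend on $T$ or on the path of play.*

*Proof.* For part 1, the empirical distribution is a $(\rho_T/T)$-CCE, so (1) applies.

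For part 2, apply Lemma 5 to the coarse constraints of all agents and the obedience constraints of agent 1. By Claim 5, a fixed nonnegative combination of the corresponding functions is at least $\mathbf 1\{D_\theta>0\}$. Sum this inequality over the periods.

For part 3, write $\lambda_n,\pi_n,\kappa_n$ for the parameters of period $n$. The weights $\lambda_n$ are nonincreasing and lie in $[0,1]$. Summation by parts therefore gives $\sum_{n\le T}\lambda_nR_j(\bar m_j;m^n)\le\rho_T$. Summing (5) and using $\pi_n\ge\pi_T$, we get
$$\pi_T\cdot\#\{n\le T:m^n\in E\}\le I\rho_T+6K\sum_{n\le T}\kappa_n.$$
Here $\pi_T=c^2T^{-1/3}/(32K)$ and $\kappa_n=c^2n^{-1/2}/(32K)$. The number of periods in $E$ is thus at most
$$\frac{32KI}{c^2}\,\rho_TT^{1/3}+12K\,T^{5/6}.$$
Now sum (8), using $\sum_{n\le T}\eta_n\le\frac65T^{5/6}$. ∎

For bounded payoffs, standard algorithms keep either kind of regret at $O(\sqrt{T\log T})$ almost surely (Cesa-Bianchi and Lugosi, 2006). With such learners, part 2 gives a fixed mechanism that errs in a vanishing fraction of periods when just one designated agent controls internal regret. Part 3 gives vanishing average error when nobody does.

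## 4 Appendix

**Proof of Lemma 2.** If $\Theta_i$ is a singleton, any $y_i$ will do. Otherwise, consider two distinct types $s,s'$. They order lotteries differently, so there are $\ell,\ell'$ with
$$v_i(\ell,s)-v_i(\ell',s)>v_i(\ell,s')-v_i(\ell',s').$$
Attach to $\ell'$ a transfer to agent $i$ that lies strictly between these two numbers. This gives a menu of two allocations that $s$ and $s'$ rank strictly and oppositely.

Fix one such menu for each pair of types. Let $y_i(s)$ be the average, over all the menus, of a favorite allocation of $s$. For type $s$, each component of $y_i(s)$ is at least as good as the corresponding component of $y_i(s')$. It is strictly better in the menu for $\{s,s'\}$. ∎

**Proof of Lemma 3.** Fix $i$ and $\alpha$. For each type $s$ that objects to $\alpha$, take an allocation witnessing the objection and reduce $i$'s transfer slightly. This gives $\xi_s$ with
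$$u_i(\xi_s,\alpha_i)<u_i(f(\alpha),\alpha_i),\qquad u_i(\xi_s,s)>u_i(f(\alpha),s).$$
A type that does not object strictly prefers $f(\alpha)$ to every $\xi_s$. Otherwise, adding a little money to $\xi_s$ would give that type an objection.

Let $x_i(\alpha,s)$ be a favorite allocation of $s$ in the menu consisting of $f(\alpha)$ and all the $\xi_{s'}$. A type that does not object has $f(\alpha)$ as its unique favorite. A type that objects chooses some $\xi_{s'}$, which it ranks strictly above $f(\alpha)$ and which $\alpha_i$ ranks strictly below. Both parts of the lemma follow. ∎

**Proof of Theorem 3.** For necessity, suppose no $\theta_i$ objects to $\alpha$. By (2), an exact CCE at $\alpha$ is also a CCE at $\theta$. Hence $f(\theta)=f(\alpha)$.

For sufficiency, each agent $i$ announces a state $\alpha^i$ and an integer $k_i\ge0$. Let $r_i$ be agent $i$'s type in $\alpha^{i+1}$, where $\alpha^{I+1}=\alpha^1$.

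A *consensus on $\alpha$* is the profile in which everyone sends $(\alpha,0)$. It yields $f(\alpha)$ and $\tau=0$. At any other profile, the lowest-indexed agent $i_0$ with the largest integer *wins*, and all other agents *lose*. The outcome and transfers are then
$$g(m)=b_{i_0}\big(r_{i_0},\alpha^{i_0}_{i_0}\big),\qquad\tau_i(m)=u_i(f(\alpha^{i+1}),r_i)-u_i(g(m),r_i)-\mathbf 1\{i\text{ loses}\}.$$
Payoffs are bounded. At every profile, including a consensus,
$$U_i^\theta(m)=u_i(f(\alpha^{i+1}),r_i)+d_i(g(m);r_i,\theta_i)-\mathbf 1\{i\text{ loses}\}.$$
This is at most
$$\bar U_i(m_{-i})=u_i(f(\alpha^{i+1}),r_i)+d_i^*(r_i,\theta_i).$$
The consensus on $\theta$ attains this bound for every agent, so it is a Nash equilibrium.

Let $\sigma$ be a CCE. The message $(\theta,k)$ earns $\bar U_i(m_{-i})$ whenever $k$ exceeds all the other agents' integers. Letting $k\to\infty$, bounded convergence gives $\mathbb E_\sigma U_i^\theta\ge\mathbb E_\sigma\bar U_i$. Hence $U_i^\theta=\bar U_i$ on the support of $\sigma$, for every $i$.

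It follows that nobody loses on the support. Since $I\ge2$, every profile there is a consensus on some $\alpha$, and
$$d_i(f(\alpha);\alpha_i,\theta_i)=d_i^*(\alpha_i,\theta_i)\quad\text{for all }i.$$
By Lemma 4 with $r=\alpha_i$, no $\theta_i$ objects to $\alpha$. Maskin monotonicity gives $f(\alpha)=f(\theta)$, so $\sigma$ is exact. ∎
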